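# Interlacing and monotonicity in the random assignment problem with increasing hazard rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $N\times N$ assignment problem with independent costs whose common law has finite mean and nondecreasing hazard rate, as every log-concave density does. Let $M(t)$ be the replica symmetric cost per edge, computed from the Mézard–Parisi equation with the whole cost law and with a real number $t$ in place of the size. We prove that the average optimal cost per edge lies between $M(N+1)$ and $M(N)$ for every $N\ge1$. For these laws, the entire error of the saddle point is therefore a shift of the size by at most one. We also prove a monotonicity theorem in $N$, which implies that the average optimal cost for uniform costs is strictly increasing. An example shows that no bounded shift suffices for all laws.

## I. Introduction

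The assignment problem asks for a perfect matching of least cost on the complete bipartite graph $\mathcal K_{N,N}$. In its random version the edge costs $w_{ij}$ are independent and identically distributed. We study the average optimal cost per edge,
$$
\epsilon_N:=\frac1N\,\mathbb E\min_{\pi\in\mathcal S_N}\sum_{i=1}^N w_{i\pi(i)} .
$$

For a density $\rho_r(w)=w^r\sum_k\eta_kw^k$ on the positive axis, Mézard and Parisi [1] computed by replicas the limit $\hat E_r$ of $\hat E_r(N):=N^{1/(r+1)}\epsilon_N$. The limit was established by Aldous [2] for $r=0$, by Wästlund [3] for $r\ge0$ and by Larsson [4] for $-1<r<0$. Salez [5] analyzed the saddle-point equation, and Shkrob [6] recently treated positive temperatures. For Gaussian and similar costs the leading behavior is found in Refs. [7]. These are all limit theorems for a fixed law. At finite size, the exponential law satisfies Parisi's formula $N\epsilon_N=\sum_{k\le N}k^{-2}$ [8].

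Caracciolo, D'Achille, Malatesta and Sicuro [9], extending Refs. [10], used replicas to study how the finite-size corrections depend on the law. They found terms of order $N^{-k/(r+1)}$, the first of which has the sign of $-\eta_1$, and a negative term of order $1/N$. They also observed that all the former terms become of leading order as $r\to\infty$, so that the limits in $r$ and $N$ need not commute. This raises the question of whether the replica solution says anything that is uniform in the law and in the size. We show that it does, for a large class of laws.

Define
$$
\Lambda(w):=-\ln\mathbb P(w_{ij}>w),\qquad Q(x):=\inf\{w:\Lambda(w)\ge x\},\qquad \Phi(x):=\int_0^xQ .
$$
Throughout, $\xi,\xi',\xi_{ij}$ are independent exponential variables of mean one, so we may take $w_{ij}=Q(\xi_{ij})$. We call the law **admissible** if it has finite mean and $Q$ is concave on $(0,\infty)$.

For a law with a density, concavity of $Q$ means that the hazard rate $h=\Lambda'$ is nondecreasing. Every log-concave density is admissible. Examples are the Gaussian law and, for $r\ge0$, the Gamma law and the power law $\rho_r^{\rm P}(w)=(r+1)w^r$ on $[0,1]$ of Ref. [9]. An atom at the top of the support is also allowed.

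For an admissible density and $t>0$, consider the Mézard–Parisi equation
$$
G(l)=t\,\mathbb E\,\Lambda(l+U),\qquad \mathbb P(U>l)=e^{-G(l)} . \tag{1}
$$
In integral form it reads $G(l)=t\int h(l+y)e^{-G(y)}dy$. We show that it has exactly one solution with $U$ integrable, and we set
$$
M(t):=2\,\mathbb E\,U+\int_{-\infty}^{+\infty}G(l)e^{-G(l)}\,dl , \tag{2}
$$
where the integrand is zero if $G=\infty$. Equation (5) below gives an equivalent definition that also covers atoms. For $h(w)=\eta_0w^r$, Eq. (1) is the saddle-point equation of Refs. [1, 9] up to a change of scale, and $M(t)=\hat E_r\,t^{-1/(r+1)}$.

**Theorem 1 (interlacing).** *For every admissible law and every $N\ge1$,*
$$
M(N+1)\le\epsilon_N\le M(N). \tag{3}
$$

Thus $M(1)\ge\epsilon_1\ge M(2)\ge\epsilon_2\ge\cdots$. The function $M$ is continuous, so $\epsilon_N=M(N+\theta)$ for some $\theta\in[0,1]$. There is no error term, and the law may depend on $N$ in any way.

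Theorem 1 is the case $t=N$ of a stronger statement. Let $\epsilon_N(t)$ be the average optimal cost per edge when the costs are $Q(N\xi_{ij}/t)$. With this scaling the smallest cost in a row has the same law for all $N$, and $\epsilon_N(N)=\epsilon_N$.

**Theorem 2 (monotonicity).** *For every admissible law, every $t>0$ and every $N\ge1$,*
$$
M\Big(\frac{N+1}{N}\,t\Big)\le\epsilon_N(t)\le\epsilon_{N+1}(t)\le M(t). \tag{4}
$$

**Corollary 3.** *For an admissible law on $[0,\infty)$,*
$$
\frac{N}{N+1}\,M(N)\le\epsilon_N\le M(N),
$$
*and the average total cost $N\epsilon_N$ is nondecreasing in $N$. For the power law $\rho_r^{\rm P}$ with $r\ge0$, the sequence $\hat E_r(N)$ is strictly increasing.*

For an admissible law of the form $\rho_r$, the quantity $N^{1/(r+1)}M(N)$ therefore contains every correction of order larger than $1/N$. Its relative error is at most $1/(N+1)$, whatever $r$ and the $\eta_k$ are. The negative sign predicted in Ref. [9] for the power law holds at every size when $r\geq0$. We know of no earlier proof of monotonicity even for the uniform law.

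Our starting point is an identity of Xu [11], obtained in work on Euclidean matching. It expresses the average optimal cost through a transport problem with uniformly random masses. A related exact description of the dual potentials, for uniform costs, is due to Mordant [12]. The main new ingredient here is a random regrouping that turns a transport plan for one size into a plan for a smaller size without raising its average cost.

Section II writes $M(t)$ and $\epsilon_N(t)$ in terms of the same convex action. Section III proves the results above. Section IV treats the joint limit $r,N\to\infty$, and Section V discusses sharpness. Two auxiliary proofs are in the appendices.

## II. The convex action

Let $\mathcal Z$ be the set of measurable kernels $z:(0,\infty)^2\to[0,\infty)$ such that
$$
\mathbb E\,z(a,\xi)=\mathbb E\,z(\xi,a)=a\quad\text{for almost every }a .
$$
Writing $z$ for $z(\xi,\xi')$, we define from now on
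$$
M(t):=\inf_{z\in\mathcal Z}\mathbb E\big[t\,\Phi(z/t)\big]=\inf_{z\in\mathcal Z}\int_0^\infty\mathbb P(z>y)\,Q(y/t)\,dy . \tag{5}
$$
Proposition 4 shows that this agrees with Eq. (2).

Since $\mathbb Ez=1$, the function $\mathbb P(z>y)$ is a probability density. We have
$$
\mathbb E\,Q(\xi/t)\le M(t)\le Q(2/t). \tag{6}
$$
The first inequality is Jensen's inequality for the convex function $\Phi$, conditionally on $\xi$. The second is Jensen's inequality for $Q$, with $z=\xi\xi'$. By Eq. (5), $M$ is a nondecreasing concave function of $1/t$. It is finite by Eq. (6), and hence continuous.

We make two reductions.

* Replacing $Q(x)$ by $Q(x/\lambda)$ preserves admissibility and turns $M(t)$ and $\epsilon_N(t)$ into $M(\lambda t)$ and $\epsilon_N(\lambda t)$. We may therefore fix a convenient value of $t$ in each proof.
* Adding $\delta(1-e^{-x})$ to $Q(x)$ preserves admissibility and changes $M(t)$ and $\epsilon_N(t)$ by at most $\delta$. In proving Theorem 2 we may therefore assume that $Q$ is strictly increasing.

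We assume this until the end of Section III D. The law then has a density, and $\Lambda:\mathbb R\to[0,\infty]$ is convex and continuous.

The Legendre transform of $\Phi$ is
$$
\Psi(w):=\sup_{x\ge0}\,[xw-\Phi(x)]=\int_{-\infty}^w\Lambda .
$$
It is convex, nonnegative and lower semicontinuous, and
$$
\Phi(x)+\Psi(w)\ge xw,\qquad\text{with equality if }x=\Lambda(w)<\infty. \tag{7}
$$

### A. The saddle point

Take $t=1$. For functions $u,v$ with $\mathbb E\,\xi|u(\xi)|$ and $\mathbb E\,\xi|v(\xi)|$ finite, put
$$
S[u,v]:=\mathbb E\big[\xi u(\xi)+\xi'v(\xi')-\Psi\big(u(\xi)+v(\xi')\big)\big].
$$
Equation (7) and the constraints on $z$ give
$$
S[u,v]\le\mathbb E\,\Phi(z)\qquad\text{for all }z\in\mathcal Z. \tag{8}
$$

**Proposition 4.** *For an admissible density and $t=1$, Eq. (1) has exactly one solution with $U$ integrable. The inverse function $u=G^{-1}$ is increasing and concave on $(0,\infty)$. The kernel*
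$$
z(a,b)=\Lambda\big(u(a)+u(b)\big) \tag{9}
$$
*attains the infimum in Eq. (5), and*
$$
M(1)=\mathbb E\,\xi u(\xi)+\mathbb E\,u(\xi)=2\,\mathbb EU+\int Ge^{-G}. \tag{10}
$$

*Proof.* Existence is proved in Appendix A. Let $G$ be any solution with $U$ integrable. The first relation in Eq. (1) makes $G$ convex and left-continuous, and the second makes it right-continuous. It therefore passes continuously from $0$ to $\infty$, and it has an increasing concave inverse $u$ on $(0,\infty)$. The variable $U$ has the law of $u(\xi)$. Since $u(\xi)$ is integrable and $u$ grows at most linearly, $\mathbb E\,\xi|u(\xi)|<\infty$.

The kernel (9) satisfies $\mathbb E\,z(a,\xi)=G(u(a))=a$. Being monotone in each variable, it is finite everywhere. It is also continuous, and it belongs to $\mathcal Z$. Equality holds in Eq. (7), so $\mathbb E\,\Phi(z)=S[u,u]$. By Eq. (8), $z$ is a minimizer and $M(1)=S[u,u]$.

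Let $H(l):=\mathbb E\,\Psi(l+U)=\int_{-\infty}^lG$. Because $u$ is the inverse of $G$,
$$
x\,u(x)-H(u(x))=\int_0^xu(a)\,da . \tag{11}
$$
Averaging over $x=\xi$ gives $\mathbb E\,\xi u(\xi)-\mathbb EH(U)=\mathbb EU$. Also $\mathbb EH(U)=\int Ge^{-G}$. Since $S[u,u]=2\,\mathbb E\,\xi u(\xi)-\mathbb EH(U)$, Eq. (10) follows.

Finally, $\Phi$ is strictly convex, so all solutions give the same continuous kernel $z$. For each $a$ we can choose $b\ge a$ with $z(a,b)>0$. Then $u(a)=Q(z(a,b))-\frac12Q(z(b,b))$, which proves uniqueness. ∎

### B. The action at finite size

Let $\Delta_N$ be the simplex of probability vectors on $[N]=\{1,\dots,N\}$. For $p\in\Delta_N$, let $\mathcal Z_N(p)$ be the set of families of measurable functions $z_j:(0,\infty)\to[0,\infty)$ with
$$
\frac1N\sum_{j=1}^Nz_j(a)=a,\qquad \mathbb E\,z_j(\xi)=Np_j .
$$
Define
$$
W_{N,t}(p):=\inf_{z\in\mathcal Z_N(p)}\frac1N\sum_{j=1}^N\mathbb E\big[t\,\Phi(z_j(\xi)/t)\big].
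$$
This function of $p$ is symmetric and convex. It is bounded below by Jensen's inequality, and bounded above by the choice $z_j(a)=Np_ja$.

We use the following fact from the proof of Theorem 2 of Ref. [11]. A short proof is included in Appendix B.

**Lemma 5 (Xu).** *Let the costs be i.i.d. with a density. Let $-v_j$ be the least cost of assigning the first $N-1$ rows to the columns other than $j$, and let $J$ minimize $w_{Nj}-v_j$. Then the vector $p_j=\mathbb P(J=j\mid v)$ is uniformly distributed on $\Delta_N$.*

For independent entries, Xu's identity takes the following form.

**Proposition 6.** *If $p$ is uniform on $\Delta_N$, then $\epsilon_N(t)=\mathbb E\,W_{N,t}(p)$. For almost every $p$ there is a minimizer with $z_j\ge z_k$ whenever $p_j>p_k$.*

*Proof.* Take $t=1$, so that each cost has cumulative hazard $\Lambda/N$. The optimal assignment is almost surely unique, and it sends row $N$ to column $J$. The rows are exchangeable, so $\epsilon_N(1)=\mathbb E\,w_{NJ}$.

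Condition on $v$. The integrable variable $\min_j(w_{Nj}-v_j)$ has cumulative hazard
$$
G_v(l)=\frac1N\sum_j\Lambda(l+v_j).
$$
It therefore has the law of $u_v(\xi)$, where $u_v=G_v^{-1}$ is concave. Put $z_j(a):=\Lambda(u_v(a)+v_j)$, so that $\frac1N\sum_jz_j(a)=a$. Independence of the entries gives
$$
\mathbb P(J=j,\ w_{Nj}\in dw\mid v)=\frac{h(w)}N\,e^{-G_v(w-v_j)}dw=\frac{h(w)}N\,\mathbb P\big(u_v(\xi)+v_j>w\big)\,dw .
$$
Integrating $1$ and $w$ against this measure, we obtain
$$
p_j=\frac1N\mathbb E\,z_j(\xi),\qquad \mathbb E[w_{NJ}\mid v]=\frac1N\sum_j\mathbb E\,\Phi(z_j(\xi)).
$$

For any other $\tilde z\in\mathcal Z_N(p)$, Eq. (7) gives
$$
\Phi(\tilde z_j)\ge\Phi(z_j)+(u_v+v_j)(\tilde z_j-z_j).
$$
The last term is integrable, and the two constraints make it vanish after summing over $j$ and averaging. Hence $z$ is a minimizer and $\mathbb E[w_{NJ}\mid v]=W_{N,1}(p)$. Both the $z_j$ and the $p_j$ are ordered as the $v_j$ are. Lemma 5 completes the proof. ∎

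We shall use ordered masses. Consider the linear map
$$
\omega\mapsto p(\omega),\qquad p_j(\omega):=\sum_{k=j}^N\frac{\omega_k}{k}. \tag{12}
$$
It is a bijection from $\Delta_N$ onto $\{p\in\Delta_N:p_1\ge\dots\ge p_N\}$. Its inverse is $\omega_k=k(p_k-p_{k+1})$, with $p_{N+1}=0$. Being linear, it carries the uniform law to the uniform law; this is the classical Rényi representation [13]. By the symmetry of $W_{N,t}$,
$$
\epsilon_N(t)=\mathbb E\,W_{N,t}(p(\omega))\qquad\text{for }\omega\text{ uniform on }\Delta_N. \tag{13}
$$

## III. Finite-size bounds

### A. The lower bound

Choose $t=N/(N+1)$. We must prove that $\epsilon_N(t)\ge M(1)$. Let $u$ and $H$ be as in Proposition 4, and let $p$ have positive entries.

For $z\in\mathcal Z_N(p)$ and any numbers $y_j$, Eq. (7) gives
$$
t\,\Phi(z_j/t)\ge z_j\,(u+y_j)-t\,\Psi(u+y_j).
$$
Averaging over $j$ and $\xi$, we get
$$
W_{N,t}(p)\ge\mathbb E\,\xi u(\xi)+\frac1{N+1}\sum_j\big[(N+1)p_jy_j-H(y_j)\big].
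$$
Take $y_j=u((N+1)p_j)$. By Eq. (11), the bracket becomes $\int_0^{(N+1)p_j}u$. For uniform $p$ we have $\mathbb P(p_j>s)=(1-s)^{N-1}$ for $0<s<1$. Therefore
$$
\begin{aligned}
\epsilon_N(t)&\ge\mathbb E\,\xi u(\xi)+\int_0^{N+1}u(x)\,\frac N{N+1}\Big(1-\frac x{N+1}\Big)^{N-1}dx\\
&=\mathbb E\,\xi u(\xi)+\mathbb E\,u\big((N+1)B\big),
\end{aligned}
$$
where $B$ has the law $\mathrm{Beta}(1,N)$.

Let $\Gamma$ be an independent Gamma variable with shape $N+1$ and mean $N+1$. The product $\Gamma B$ is exponential with mean one. Since $u$ is concave,
$$
\mathbb E\,u(\xi)=\mathbb E\,u(\Gamma B)\le\mathbb E\,u\big((N+1)B\big).
$$
Together with Eq. (10), this proves the first inequality in Eq. (4).

### B. Regrouping a transport plan

In the rest of the proof $t=1$, and we write $W_N=W_{N,1}$.

A *profile* is a nonincreasing, right-continuous, integrable function $g:(0,1)\to[0,\infty)$. Its horizontal layer at height $y>0$ has width
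$$
\ell(y):=|\{s:g(s)>y\}| .
$$
Let $\mu_g$ be the measure on $(0,1]$ defined by $\mu_g((s,1])=g(s)$. Since $\ell(y)>s$ exactly when $g(s)>y$, this is the image under $\ell$ of Lebesgue measure on $(0,\sup g)$.

Let $K:(0,1]\to[N]$ be nondecreasing. We spread each layer of width $s$ evenly over the first $K(s)$ of $N$ columns, keeping its area. Column $j$ then has height
$$
(R_Kg)_j:=\int\frac{Ns}{K(s)}\,\mathbf 1\{K(s)\ge j\}\,\mu_g(ds). \tag{14}
$$

**Lemma 7.** *Let $K$ be random, with*
$$
\mathbb E\,\frac{Ns}{K(s)}\le1\qquad\text{for }\mu_g\text{-almost every }s. \tag{15}
$$
*Then*
$$
\mathbb E\,\frac1N\sum_{j=1}^N\Phi\big((R_Kg)_j\big)\le\int_0^1\Phi(g(s))\,ds .
$$

*Proof.* All integrals in $y$ run over $(0,\sup g)$. After regrouping, the layer that was at height $y$ lies at height
$$
Y(y):=\int_0^y\frac{N\ell(x)}{K(\ell(x))}\,dx .
$$
The function $K(\ell(y))$ is nonincreasing, so $\{y:K(\ell(y))\ge j\}$ is empty or is an interval starting at $0$. A change of variables gives
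$$
\Phi\big((R_Kg)_j\big)=\int\mathbf 1\{K(\ell(y))\ge j\}\,Q(Y(y))\,\frac{N\ell(y)}{K(\ell(y))}\,dy .
$$
Summing over $j$ cancels the denominator:
$$
\frac1N\sum_j\Phi\big((R_Kg)_j\big)=\int\ell(y)\,Q(Y(y))\,dy .
$$

We have $Y\le N\int g$, so the positive part of the integrand is integrable and we may average under the integral. Condition (15) gives $\mathbb E\,Y(y)\le y$. Since $Q$ is concave and nondecreasing, $\mathbb E\,Q(Y(y))\le Q(y)$. The claim follows from $\int\ell(y)Q(y)\,dy=\int_0^1\Phi(g)$. ∎

We apply the same $K$ to a whole family of profiles.

**Lemma 8.** *Let $(g_a)_{a>0}$ be a measurable family of profiles with $\int_0^1g_a=a$. Put $\bar g:=\mathbb E\,g_\xi$ and $\nu(ds):=s\,\mu_{\bar g}(ds)$. Suppose that $K$ satisfies Eq. (15) for every $g_a$, and let $\omega_k:=\nu\{s:K(s)=k\}$. Then $\omega\in\Delta_N$ and*
$$
\mathbb E\,W_N(p(\omega))\le\mathbb E\int_0^1\Phi(g_\xi(s))\,ds .
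$$

*Proof.* The total mass of $\nu$ is $\int\bar g=\mathbb E\,\xi=1$. Fix $K$ and set $z_j(a):=(R_Kg_a)_j$. Equation (14) gives
$$
\frac1N\sum_jz_j(a)=\int s\,\mu_{g_a}(ds)=a .
$$
Since $\mathbb E\,\mu_{g_\xi}=\mu_{\bar g}$, it also gives $\mathbb E\,z_j(\xi)=N\sum_{k\ge j}\omega_k/k$. Hence $z\in\mathcal Z_N(p(\omega))$, and its action bounds $W_N(p(\omega))$ from above. Now average over $K$ and apply Lemma 7 for each $a$. ∎

By Eq. (13), it remains to choose $K$ so that Eq. (15) holds and $\omega$ is exactly uniform.

### C. The upper bound

Take the kernel (9) and put $g_a(s):=z(a,-\ln s)$. These are profiles, with
$$
\int_0^1g_a=a,\qquad \mathbb E\int_0^1\Phi(g_\xi)=M(1),\qquad \bar g(s)=-\ln s .
$$
Thus $\mu_{\bar g}(ds)=ds/s$, and $\nu$ is Lebesgue measure.

Let $T_1,\dots,T_{N-1}$ be independent and uniform on $(0,1)$, and set
$$
K(s):=1+\#\{i:T_i<s\}.
$$
The $\omega_k$ are the spacings of these points, so $\omega$ is uniform on $\Delta_N$. Moreover,
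$$
\mathbb E\,\frac{Ns}{K(s)}=\sum_{m=0}^{N-1}\frac{Ns}{m+1}\binom{N-1}{m}s^m(1-s)^{N-1-m}=1-(1-s)^N\le1 .
$$
Lemma 8 gives $\epsilon_N(1)\le M(1)$ for every $N$. This proves the last inequality in Eq. (4).

### D. From size $N+1$ to size $N$

Put $n=N+1$. Draw $\omega'$ uniformly from $\Delta_n$. By Proposition 6, $W_n(p(\omega'))$ almost surely has a minimizer with $z'_1\ge\dots\ge z'_n$. Define
$$
g_a(s):=z'_k(a)\qquad\text{for }\frac{k-1}n\le s<\frac kn .
$$
Every $\mu_{g_a}$ is carried by the points $k/n$. By the inverse of Eq. (12), $\nu$ has mass $\omega'_k$ at $k/n$.

Choose $I$ uniformly in $[N]$, independently of $\omega'$. With $k=\lceil ns\rceil$, set
$$
K(s):=\begin{cases}k&\text{if }k\le I,\\ k-1&\text{if }k>I.\end{cases}
$$
For $2\le k\le n$,
$$
\mathbb E\,\frac1{K(k/n)}=\frac{k-1}N\cdot\frac1{k-1}+\frac{N-k+1}N\cdot\frac1k=\frac{n}{Nk},
$$
so Eq. (15) holds with equality. For $k=1$ its left-hand side is $N/n<1$. Lemma 8 now gives
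$$
\mathbb E\big[W_N(p(\omega))\mid\omega'\big]\le W_n(p(\omega')), \tag{16}
$$
where $\omega$ is obtained from $\omega'$ by adding together coordinates $I$ and $I+1$.

Given $I=i$, the vector $\omega$ is Dirichlet with parameter $2$ in position $i$ and $1$ elsewhere. Its density with respect to the uniform law on $\Delta_N$ is $N\omega_i$. The average of these densities over $i$ is $\sum_i\omega_i=1$, so $\omega$ is uniform. Averaging Eq. (16) gives $\epsilon_N(1)\le\epsilon_{N+1}(1)$.

This completes the proof of Theorems 1 and 2. ∎

### E. Application: size and sign of the corrections

*Proof of Corollary 3.* Put $\lambda=N/(N+1)$. A nonnegative concave function satisfies $Q(\lambda x)\ge\lambda Q(x)$. Equation (5) then gives $M(N+1)\ge\lambda M(N)$, and the first claim follows from Theorem 1.

The quantity $\epsilon_N(N+1)$ is computed with the costs $Q(\lambda\xi_{ij})$. Theorem 2 with $t=N+1$ gives
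$$
\epsilon_{N+1}\ge\epsilon_N(N+1)\ge\lambda\,\epsilon_N ,
$$
which is the second claim.

For the power law, $Q(x)=(1-e^{-x})^{1/(r+1)}$. Hence $Q(\lambda x)>\lambda^{1/(r+1)}Q(x)$ for all $x>0$, and the same argument gives $\epsilon_{N+1}>\lambda^{1/(r+1)}\epsilon_N$. ∎

For costs of either sign, concavity in $1/t$ gives
$$
M(N)-M(N+1)\le\frac2{N+1}\big[M(N)-M(2N)\big].
$$
By Eq. (6), every admissible law therefore satisfies
$$
0\le M(N)-\epsilon_N\le\frac2{N+1}\Big[Q\Big(\frac2N\Big)-\mathbb E\,Q\Big(\frac{\xi}{2N}\Big)\Big]. \tag{17}
$$
The bracket measures the spread of the smallest costs in a row. For standard Gaussian costs, the right-hand side is $O\big(N^{-1}(\ln N)^{-1/2}\big)$.

## IV. The joint limit $r,N\to\infty$

Reference [9] considers the Gamma density of mean one,
$$
\rho^\gamma_r(w)=\frac{(r+1)^{r+1}}{\Gamma(r+1)}\,w^re^{-(r+1)w}.
$$
The rescaled cost tends to $1/e$ if $N\to\infty$ first, and to $1$ if $r\to\infty$ first. The authors found the first two terms, $1/e+1/e^2$, of a series that should connect these values. The whole series follows from a rough form of our upper bound.

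**Proposition 9.** *Let $r,N\to\infty$ with $\ln N/(r+1)\to\tau\in(0,\infty)$. For the law $\rho_r^\gamma$,*
$$
\hat E_r(N)\longrightarrow\sum_{k=0}^\infty\frac{(k+1)^{k-1}}{k!\,e^{k+1}}\,e^{-k\tau}
=\frac1e+\frac{e^{-\tau}}{e^2}+\frac{3e^{-2\tau}}{2e^3}+\cdots . \tag{18}
$$

*Proof.* For fixed $w\in(0,1)$, Laplace's method gives
$$
-\frac{\ln\Lambda(w)}{r+1}\to w-1-\ln w .
$$
Let $w_\tau\in(0,1)$ solve $w-1-\ln w=\tau$. Then $N\Lambda(w)$ tends to $0$ for $w<w_\tau$ and to $\infty$ for $w>w_\tau$. Hence $Q(x/N)\to w_\tau$ for every fixed $x>0$.

Each row pays at least its smallest cost. Together with Eqs. (3) and (6), this gives
$$
\mathbb E\,Q(\xi/N)\le\epsilon_N\le Q(2/N).
$$
By Fatou's lemma $\epsilon_N\to w_\tau$, so $\hat E_r(N)\to e^\tau w_\tau$. Finally $w_\tau e^{-w_\tau}=e^{-1-\tau}$, and Lagrange inversion gives
$$
w_\tau=\sum_{m\ge1}\frac{m^{m-1}}{m!}\,e^{-m(1+\tau)} .\qquad∎
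$$

Here $e^{-k\tau}$ is the limit of $N^{-k/(r+1)}$. At $\tau=0$ the series sums to $1$, as anticipated in Ref. [9].

## V. Solvable cases and sharpness

**Exponential costs.** Here $M(t)=\zeta(2)/t$. By Parisi's formula, Theorem 1 reads
$$
\frac N{N+1}\,\zeta(2)\le\sum_{k=1}^N\frac1{k^2}\le\zeta(2).
$$
The shift $\theta$ equals $\zeta(2)-1\approx0.645$ at $N=1$ and tends to $6/\pi^2$. The constant $1$ in $M(N+1)$ therefore cannot be lowered below $\zeta(2)-1$.

**Gumbel costs.** For $Q(x)=\ln x$ we have $\Lambda(w)=e^w$, so the optimal kernels are products: $z=ab$ and $z_j=Np_ja$. They give $M(t)=1-2\gamma_E-\ln t$ and $\epsilon_N=1-\gamma_E-\sum_{k\le N}1/k$, where $\gamma_E$ is Euler's constant. Theorem 1 becomes the classical inequality
$$
\ln N\le\sum_{k=1}^N\frac1k-\gamma_E\le\ln(N+1).
$$

**The upper bound is sharp for every $N$.** Take the admissible law $Q(x)=\min(x,\delta)$. Row minima give $\epsilon_N\ge\delta-N\delta^2/2$. The kernel $z=\xi\xi'$ gives
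$$
M(t)\le\delta-\tfrac12\,t\delta^2\,\mathbb P(\xi\xi'\ge t\delta).
$$
For any $t>N$, it follows that $M(t)<\epsilon_N$ when $\delta$ is small.

**Some hypothesis on the law is needed.** Equation (5) defines $M$ for non-admissible laws too, but the upper bound can then fail by a large shift.

**Proposition 10.** *Let each cost equal $1$ with probability $N^{-2/N}$, and $0$ otherwise. For all large $N$,*
$$
\epsilon_N>M\Big(N-\frac N{4\ln N}\Big).
$$

*Proof.* Each of the $2N$ rows and columns consists only of ones with probability $N^{-2}$. Any two of them do so with probability $O(N^{-4})$. One such line forces a total cost of at least $1$, so inclusion–exclusion gives $\epsilon_N\ge(2-o(1))N^{-2}$.

At the stated value of $t$, Eq. (5) reads
$$
M(t)=\inf_{z\in\mathcal Z}\mathbb E(z-c)_+,\qquad c=2\ln N-\tfrac12 .
$$
We construct a kernel. Put $b=c^{1/3}$, $\delta=e^{-b/2}$ and $c'=c\,(e^{-\delta}-e^{-b})=c-o(1)$. Define
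$$
\phi(a)=\frac{\mathbf 1\{\delta<a<b\}}{e^{-\delta}-e^{-b}},\qquad A_2(a)=\min(a,c')\,\mathbf 1\{a\ge b\},\qquad A_3(a)=(a-c')_+,
$$
$$
A_1(a)=a\,\mathbf 1\{a<b\}-\phi(a)\,\mathbb EA_2(\xi).
$$
Since $\mathbb EA_2\le(1+b)e^{-b}=o(\delta)$, we have $A_1\ge0$ for large $N$, and $\mathbb EA_1\to1$. The symmetric kernel
$$
z=\frac{A_1\otimes A_1}{\mathbb EA_1}+A_2\otimes\phi+\phi\otimes A_2+\frac{A_3\otimes A_3}{\mathbb EA_3}
$$
has margin $A_1+A_2+\phi\,\mathbb EA_2+A_3=a$, so it belongs to $\mathcal Z$. Its first three terms have disjoint supports, and each is at most $c$ for large $N$. Hence
$$
M(t)\le\mathbb EA_3=e^{-c'}=(\sqrt e+o(1))\,N^{-2}.
$$
The claim follows because $\sqrt e<2$. ∎

## VI. Conclusions

For costs with finite mean and nondecreasing hazard rate, the replica symmetric formula gives the average optimal cost at every size, up to a shift of the size by at most one. Once the law of the smallest cost in a row is fixed, the finite systems approach the saddle-point value monotonically from below.

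We have not determined the best constant in the lower bound, which lies between $\zeta(2)-1$ and $1$. Our theorems also do not cover the range $-1<r<0$ of Ref. [9], where the hazard rate decreases near the origin. Proposition 10 shows that any extension must keep some restriction on the law.

## Appendix A: Existence of the saddle point

Take $t=1$ and write $S[u]=S[u,u]$. This functional is concave, and it is finite on sufficiently negative constants. Admissibility gives $|\Phi(x)|\le C(1+x^2)$, and hence $\Psi(w)\ge c\,w_+^2-C$. Here $c,C>0$ denote constants depending only on the law.

*Bounds.* Given $u$, put $g(a)=a\,(1+\frac12\operatorname{sgn}u(a))$. Apply Eq. (7) with $w=u(\xi)+u(\xi')$ and
$$
x=\frac{g(\xi)g(\xi')}{\mathbb E\,g(\xi)}\le\frac92\,\xi\xi' .
$$
This gives
$$
S[u]\le2\,\mathbb E\big[(\xi-g(\xi))\,u(\xi)\big]+C=C-\mathbb E\,\xi|u(\xi)| .
$$
Along any maximizing sequence, $\mathbb E\,\xi|u|$ is therefore bounded, and so is $\mathbb E\,\Psi(u(\xi)+u(\xi'))$. By Markov's inequality, there is a fixed $L$ with $\mathbb P(u(\xi')\ge-L)\ge\frac12$ along the sequence. The quadratic lower bound on $\Psi$ then shows that $\mathbb E\,u_+^2$ is bounded. In particular, the variables $\xi u_+(\xi)$ are uniformly integrable.

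*A maximizer.* Komlós' theorem [14] states that a bounded sequence in $L^1$ of a probability measure has a subsequence whose Cesàro means converge almost everywhere to an integrable function. Apply it to a maximizing sequence, with the measure $ae^{-a}da$. By concavity, the means still form a maximizing sequence. Use uniform integrability for $\xi u_+$, and Fatou's lemma for $\xi u_-$ and for the $\Psi$ term. The limit $u$ is then a maximizer.

*The equation.* Put $U=u(\xi)$ and
$$
G(l)=\mathbb E\,\Lambda(l+U),\qquad H(l)=\mathbb E\,\Psi(l+U)=\int_{-\infty}^lG .
$$
The function $G$ is convex, nondecreasing and left-continuous. Symmetry and concavity give, for every $v$,
$$
S[v,u]\le S\big[(u+v)/2\big]\le S[u,u].
$$
So $v=u$ maximizes $\mathbb E[\xi v(\xi)-H(v(\xi))]$. Replace $u$ by a rational constant on an arbitrary measurable set, and use the left-continuity of $H$. It follows that, for almost every $a$, the point $u(a)$ maximizes $al-H(l)$ over $l$. Hence
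$$
G(u(a))\le a\le G(u(a)+). \tag{A1}
$$

By convexity, the only possible jump of $G$ is from a finite value $G(l_*)$ to $+\infty$. Suppose that it occurs. By Eq. (A1), $U\le l_*$ and $U$ has an atom at $l_*$, so $\Lambda(2l_*)<\infty$. Continuity of $\Lambda$ then gives $G(l_*+\delta)\le\Lambda(2l_*+\delta)<\infty$ for small $\delta>0$, a contradiction.

Thus $G$ is continuous and $G(u(a))=a$ almost everywhere, which yields $\mathbb P(U>l)=e^{-G(l)}$. The lower tail of $U$ is integrable because $\mathbb P(U\le l)\le G(l)$ and $H$ is finite somewhere. The upper tail is integrable because $u=G^{-1}$ is concave. ∎

## Appendix B: Proof of Lemma 5

We follow the counting argument of Ref. [11]. The case $N=1$ is trivial, so let $N\ge2$. Take $n\ge N$ independent rows. For a set $A$ of $N-1$ rows, let $\sigma_j$ be the optimal assignment of $A$ to the columns other than $j$, and let $-v^A_j$ be its cost.

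We first show that if $\sigma_j(i)=k$, then $k$ minimizes $w_{il}-v^A_l$ over $l$. Superpose $\sigma_j$ and $\sigma_l$, and replace one copy of the edge $(i,k)$ by $(i,l)$. In the resulting multigraph the columns $j$ and $k$ have degree one, and all other vertices have degree two. It consists of even cycles and one even path, so it splits into an assignment missing $j$ and an assignment missing $k$. Therefore
$$
-v^A_j-v^A_k\le-v^A_j-v^A_l-w_{ik}+w_{il},
$$
as required.

Each row $i\in A$ thus has at least two minimizing columns, namely $k=\sigma_j(i)$ and $\sigma_k(i)$. Each row outside $A$ is independent of $v^A$, and almost surely has exactly one. Let $m^A_l$ count the outside rows whose minimizer is $l$.

Fix $j$, and consider all allocations of the $n$ rows in which column $l$ receives $m^A_l+1-\delta_{lj}$ rows. One of them uses $\sigma_j$ on $A$ and the unique minimizers elsewhere. It is optimal, since it minimizes $w_{il}-v^A_l$ in every row. Its cost is a quantity independent of $j$, minus $v^A_j$.

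Given the matrix, $m^A$ therefore determines $v^A$ up to an additive constant. It then determines $A$, as the set of rows with more than one minimizer. There are $\binom n{N-1}$ sets $A$, and equally many vectors of $N$ nonnegative integers with sum $n-N+1$. Hence $A\mapsto m^A$ is almost surely a bijection.

By exchangeability, $m^A$ is uniform on these vectors for $A=[N-1]$. Given $v^A$, it is multinomial with probabilities $p$. Letting $n\to\infty$ shows that $p=\lim m^A/n$ is uniform on $\Delta_N$. ∎
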